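\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\newcommand{\R}{\mathbb R}
\newcommand{\sT}{\mathscr T}

\title{A Short Convergence Proof for the\\ Linear Trading Position with Sparse Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lai and Yang compute a trading position with sparse spectrum by a Krasnosel'ski\u\i-Mann algorithm. Their main theorem states that the objective value descends and converges linearly. However, its proof needs a separate fixed-point convergence theorem and an analysis of ten cases. We replace both by one observation: each spectral coordinate that is not yet optimal covers at least a fixed fraction of its distance to an explicit minimizer, without passing it. Convexity then contracts the objective gap at every step. The contraction factor is explicit and sharp, and needs no assumption on the singular values. The original strict descent clause turns out to be false for runs whose first iterate is already optimal, and we prove strict descent for all other runs.
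\end{abstract}

\section{Introduction}

A linear trading position is a matrix that converts the signals of $N$ assets into holdings. Kelly, Malamud and Pedersen \cite{KMP} build such positions from the singular vectors of a prediction matrix, which define the principal portfolios (PP). Lai and Yang \cite{LY} add a nuclear norm penalty and obtain the linear trading position with sparse spectrum (LTPSS). They optimize it by a Krasnosel'ski\u\i-Mann (KM) iteration. Their main result \cite[Theorem 7]{LY} concerns the descent and the linear convergence of the objective value.

However, the route to this result is long, and has three \textbf{main stages: 1.} Convergence of the iterates is derived from non-expansiveness, Schauder's theorem and Fej\'er monotonicity. \textbf{2.} The decrease of the objective in one spectral coordinate is estimated in ten cases. \textbf{3.} The cases are sorted by their speed of decrease, and the resulting rates are combined.

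These stages become unnecessary once a minimizer is written down in advance. We can then ask where a step lands, and leave the change in the objective to convexity. Our contributions are as follows. \textbf{1.} We derive descent, strict descent and the linear rate from a single inequality. Its proof consists of a short lemma on real intervals and one use of convexity. \textbf{2.} The rate holds from the first iterate, has a sharp factor, and does not need the spectral assumption of \cite{LY}. \textbf{3.} We give a counterexample to the strict descent clause as printed, and replace it by a necessary and sufficient condition. Thus every true instance of the original theorem is covered.

\section{Preliminaries and Related Works}

\subsection{The Model and the Algorithm}

Let $\hat\Pi\in\R^{N\times N}$ be the prediction matrix. Fix a singular value decomposition (SVD)
\[
\hat\Pi^\top=U\diag(\sigma_1,\dots,\sigma_N)V^\top ,\qquad \sigma_1\geqslant\dots\geqslant\sigma_N\geqslant0,
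\]
and let $u_i,v_i$ be the columns of the orthogonal matrices $U,V$. Denote the spectral, nuclear and Frobenius norms by $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_F$. For $\eta\geqslant0$, the model is
\begin{equation}
\min_{L\in\Omega}F(L):=-\tr(L\hat\Pi)+\eta\|L\|_*,\qquad
\Omega:=\{L\in\R^{N\times N}:\|L\|_2\leqslant1\}. \tag{LTPSS}
\end{equation}
Write $a_+:=\max\{a,0\}$, and let $\clip(a)$ be the point of $[-1,1]$ nearest to $a$. The algorithm has a step size $\beta>0$ and uses two maps. The first is singular value thresholding: for any SVD $A=\tilde U\diag(a_i)\tilde V^\top$,
\begin{equation}\label{eq:svt}
\prox_{\beta\eta\|\cdot\|_*}(A)=\tilde U\diag\big((a_i-\beta\eta)_+\big)\tilde V^\top .
\end{equation}
This matrix is the unique minimizer of $\frac12\|L-A\|_F^2+\beta\eta\|L\|_*$ \cite[Theorem 2.1]{CCS}, so it does not depend on the chosen SVD. The second map is
\begin{equation}\label{eq:proj}
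\proj_\Omega(A):=U\diag\big(\clip(u_i^\top Av_i)\big)V^\top .
\end{equation}
Set $\sT(L):=\proj_\Omega\big(\prox_{\beta\eta\|\cdot\|_*}(L+\beta\hat\Pi^\top)\big)$. For $\theta\in(0,1)$ and an arbitrary $L^{(0)}\in\R^{N\times N}$, the KM iteration is
\begin{equation}\label{eq:km}
L^{(1)}:=\sT(L^{(0)}),\qquad
L^{(k+1)}:=(1-\theta)L^{(k)}+\theta\sT(L^{(k)})\quad(k\geqslant1).
\end{equation}
With $\lambda_i^{(k)}:=u_i^\top L^{(k)}v_i$, Theorem 7 of \cite{LY} asserts that $F(L^{(k+1)})\leqslant F(L^{(k)})$ for $k\geqslant1$, and that
\begin{itemize}
\item[(A)] this inequality is strict whenever some $i$ has $\sigma_i\ne\eta$ and $\lambda_i^{(k)}\ne0$;
\item[(B)] $F(L^{(k)})$ converges linearly when no $\sigma_i$ equals $\eta$.
\end{itemize}
Clause (A) is the one that needs a correction (see Section \ref{sec:counter}).

\subsection{Related Convergence Analyses}

We know of no proof of this particular theorem other than the one in \cite{LY}. The passage to scalar coordinates comes from that proof, and we derive it again in Section \ref{sec:scalar}. After this passage, one could also obtain a linear rate from general theory. Liao, Ding and Zheng \cite{LDZ} treat the proximal point method under growth and error bound conditions. Van Treek et al.\ \cite{TPVZ} treat piecewise linear averaged operators through Hoffman constants. Either route requires identifying the operator as proximal or averaged, establishing an error bound, and proving a general rate theorem. Our proof needs none of these steps.

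Its ingredients have classical precedents. Proximal steps reach a sharp minimum in finite time \cite{Roc,Fer}, and the one-dimensional discussion of this fact in \cite[Section 3]{BDNP} is closest to Lemma \ref{lem:step}. Using convexity along a segment to a minimizer is a standard device, as in \cite{Nes}. The optimal value below comes from the same calculation as the conjugate of the rank function on $\Omega$ in \cite{FHB}. We credit these works for ideas only. The sole quoted fact that we use is \eqref{eq:svt}, which is part of the description of the algorithm.

\section{Methodology}

First, we write the iteration in scalar coordinates. Second, we locate one step relative to a minimizer. Third, we apply convexity.

\subsection{Scalar Form of the Algorithm}\label{sec:scalar}

For $x\in\R^N$, let $D(x):=U\diag(x_i)V^\top$. Moving the signs of the $x_i$ into the columns of $U$ gives an SVD of $D(x)$ with singular values $|x_i|$. Hence $F(D(x))=\sum_i(\eta|x_i|-\sigma_ix_i)$. It also follows that \eqref{eq:svt} replaces each coordinate $a$ of such a matrix by $\sign(a)(|a|-\beta\eta)_+$, which is the point of $[a-\beta\eta,a+\beta\eta]$ nearest to $0$. Therefore $\sT(D(x))=D(t_1(x_1),\dots,t_N(x_N))$, where for a scalar $x$,
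\begin{equation}\label{eq:t}
t_i(x):=\clip(y),\qquad
y:=\text{the point of }[\,x+\beta(\sigma_i-\eta),\ x+\beta(\sigma_i+\eta)\,]\text{ nearest to }0 .
\end{equation}
By \eqref{eq:proj}, $L^{(1)}\in D([-1,1]^N)$. Induction now gives, for every $k\geqslant1$,
\begin{equation}\label{eq:scalar}
L^{(k)}=D(\lambda^{(k)}),\qquad \lambda^{(k)}\in[-1,1]^N,\qquad
\lambda_i^{(k+1)}=(1-\theta)\lambda_i^{(k)}+\theta\,t_i(\lambda_i^{(k)}).
\end{equation}

Define the target and the gap of the $i$-th coordinate by
\[
p_i:=\begin{cases}1,&\sigma_i>\eta,\\0,&\sigma_i\leqslant\eta,\end{cases}
\qquad
e_i(x):=\eta|x|-\sigma_ix+(\sigma_i-\eta)_+ .
\]
The function $e_i$ is convex and $e_i(p_i)=0$. Since $x\leqslant|x|$,
\begin{equation}\label{eq:lower}
e_i(x)\geqslant|\sigma_i-\eta|\,|x-p_i|\geqslant0,\qquad x\in[-1,1].
\end{equation}
With $F^*:=-\sum_i(\sigma_i-\eta)_+$, the objective gap is thus
\begin{equation}\label{eq:gap}
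\Delta_k:=F(L^{(k)})-F^*=\sum_{i=1}^Ne_i(\lambda_i^{(k)})\geqslant0 .
\end{equation}

\subsection{Progress without Overshooting}

Let $\delta$ be the smallest positive number among the $2N$ numbers $|\sigma_i\pm\eta|$. If they all vanish, then $F\equiv0$ and we take $\delta:=1$.

\begin{lemma}\label{lem:step}
Let $x\in[-1,1]$. If $e_i(x)=0$, then $t_i(x)=x$. Otherwise, $t_i(x)$ lies on the closed segment from $x$ to $p_i$, and $|t_i(x)-x|\geqslant\min\{\beta\delta,|p_i-x|\}$.
\end{lemma}

\begin{proof}
If $\sigma_i>\eta$, then $y\geqslant x+\beta\delta$ in \eqref{eq:t}, so $\min\{x+\beta\delta,1\}\leqslant t_i(x)\leqslant1=p_i$. This gives both claims, because $e_i(x)=0$ forces $x=1$ by \eqref{eq:lower}.

If $\sigma_i\leqslant\eta$, then $p_i=0$ and $e_i(x)=m|x|$, where $m:=\eta-\sigma_i\sign(x)\geqslant0$. The interval in \eqref{eq:t} contains $x$, and for $x\neq0$ it extends from $x$ by $\beta m$ in the direction of $0$. Hence $t_i(x)=\sign(x)(|x|-\beta m)_+$. This equals $x$ when $m|x|=0$. Otherwise $m\geqslant\delta$, which gives the second claim.
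\end{proof}

\subsection{Descent Property and Linear Rate}

\begin{theorem}\label{thm:main}
Let $q:=1-\theta\min\{1,\beta\delta/2\}\in(0,1)$. Every sequence generated by \eqref{eq:km} satisfies
\begin{equation}\label{eq:main}
0\leqslant F(L^{(k+1)})-F^*\leqslant q\,\big(F(L^{(k)})-F^*\big),\qquad k\geqslant1 .
\end{equation}
In particular, $F(L^{(k+1)})\leqslant F(L^{(k)})$, and the following hold.

(a) The descent at step $k$ is strict if and only if $F(L^{(k)})>F^*$. This is the case whenever some $i$ has $\sigma_i\ne\eta$ and $\lambda_i^{(k)}\ne p_i$.

(b) $F(L^{(k)})$ converges linearly to $F^*$, whether or not some $\sigma_i$ equals $\eta$.
\end{theorem}

\begin{proof}
Fix $i$ and $k$, and write $x:=\lambda_i^{(k)}$, $x^+:=\lambda_i^{(k+1)}$. Suppose that $e_i(x)>0$. Since $|p_i-x|\leqslant2$, Lemma \ref{lem:step} gives $t_i(x)=x+s(p_i-x)$ with $\min\{1,\beta\delta/2\}\leqslant s\leqslant1$. By \eqref{eq:scalar},
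\begin{equation}\label{eq:segment}
x^+=(1-\theta s)\,x+\theta s\,p_i .
\end{equation}
Convexity and $e_i(p_i)=0$ yield
\[
e_i(x^+)\leqslant(1-\theta s)\,e_i(x)\leqslant q\,e_i(x).
\]
If $e_i(x)=0$, then $x^+=x$ and again $e_i(x^+)\leqslant q\,e_i(x)$. Summing over $i$ and using \eqref{eq:gap} proves \eqref{eq:main}. Descent, the equivalence in (a), and (b) are immediate from \eqref{eq:main}. The sufficient condition in (a) follows from \eqref{eq:lower} and \eqref{eq:gap}.
\end{proof}

\textbf{This completes the proof of the main theorem.} Convergence of the iterates \cite[Theorem 6]{LY} was not needed. It is now a by-product of \eqref{eq:segment}, together with some further information.

\begin{proposition}\label{prop:limit}
For every sequence generated by \eqref{eq:km}, the following hold.

(a) $L^{(k)}$ converges to a fixed point $L^*\in\Omega$ of $\sT$, and $\|L^{(k+1)}-L^*\|_F\leqslant q\|L^{(k)}-L^*\|_F$ for $k\geqslant1$. If no $\sigma_i$ equals $\eta$, then $L^*=\sum_{i:\sigma_i>\eta}u_iv_i^\top$.

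(b) $F(L^*)=F^*=\min_{L\in\Omega}F(L)$.

(c) Either $L^{(1)}$ is optimal and $L^{(k)}=L^{(1)}$ for all $k\geqslant1$, or the descent is strict for all $k\geqslant1$.

(d) $\Delta_{k+1}=(1-\theta)\Delta_k$ for all sufficiently large $k$.
\end{proposition}

Supplementary \ref{sup:limit} contains the proof.

\section{Examples}

Two exact computations show that Theorem \ref{thm:main} has the right form. Both have $N=1$ and $U=V=1$, with arbitrary $\beta>0$ and $\theta\in(0,1)$.

\subsection{Failure of the Printed Strict Descent Clause}\label{sec:counter}

Take $\hat\Pi=2$, $\eta=1$ and $L^{(0)}=1$. Then $\sT(1)=\clip(1+\beta)=1$, so the sequence is constant. Yet $\sigma_1\ne\eta$ and $\lambda_1^{(k)}=1\ne0$. Hence (A) is false as printed.

The error arises in case 1 of \cite[Supplementary A.4]{LY}. The displacement $t_i(x)-x$ is taken there to be $\min\{\beta(\sigma_i-\eta),1\}$, whereas it is $\min\{\beta(\sigma_i-\eta),1-x\}$. The same estimate enters the original proof of (B), although (B) is true by Theorem \ref{thm:main}(b).

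Theorem \ref{thm:main}(a) repairs (A) by replacing $\lambda_i^{(k)}\ne0$ with $\lambda_i^{(k)}\ne p_i$. Moreover, Proposition \ref{prop:limit}(c) shows that the conclusion of (A) holds for every nonconstant sequence $\{L^{(k)}\}_{k\geqslant1}$, with no further hypothesis.

\subsection{Sharpness of the Contraction Factor}

Take $\hat\Pi=\sigma>0$, $\eta=0$ and $L^{(0)}=-1-\beta\sigma$. Then $\delta=\sigma$, $L^{(1)}=-1$ and $L^{(2)}=-1+\theta\min\{2,\beta\sigma\}$. Since $e_1(x)=\sigma(1-x)$,
\[
\Delta_1=2\sigma,\qquad \Delta_2=\sigma\big(2-\theta\min\{2,\beta\sigma\}\big)=q\Delta_1 .
\]
Thus no smaller function of $\theta$, $\beta$ and $\delta$ can replace $q$ in \eqref{eq:main}.

\section{Conclusion}

The descent property and the linear rate of the LTPSS algorithm have a common cause: each step moves every non-optimal coordinate a definite fraction of the way to a known minimizer. This gives a sharp one-step contraction and an exact criterion for strict descent. It also identifies the output. When no singular value equals $\eta$, the limit is the sum of the PPs whose singular values exceed $\eta$, so one SVD computes it.

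The argument relies on all iterates from $L^{(1)}$ onward being diagonal in the singular bases of the prediction matrix. Variants that lose this structure, such as models with asset-wise trading costs, would need a different analysis.

\appendix
\section{Supplementary Material}

\subsection{Proof of Proposition \ref{prop:limit}}\label{sup:limit}

\begin{proof}
Call $i$ \emph{active} if $e_i(\lambda_i^{(1)})>0$. By Lemma \ref{lem:step}, the other coordinates never move. Whenever $e_i(x)>0$, equation \eqref{eq:segment} reads
\begin{equation}\label{eq:dist}
x^+-p_i=c\,(x-p_i),\qquad 0<1-\theta\leqslant c:=1-\theta s\leqslant q .
\end{equation}
This implies $e_i(x^+)>0$. Indeed, for $\sigma_i>\eta$ we use $x^+\ne p_i$ and \eqref{eq:lower}, and for $\sigma_i\leqslant\eta$ we have $e_i(cx)=c\,e_i(x)$. Hence an active coordinate has a positive gap and satisfies \eqref{eq:dist} at every step.

\textbf{Part (a):} Put $\lambda_i^*:=p_i$ for active $i$, and $\lambda_i^*:=\lambda_i^{(1)}$ otherwise. Let $L^*:=D(\lambda^*)\in\Omega$. The Frobenius norm of $D(x)$ is the Euclidean norm of $x$, so \eqref{eq:dist} gives the contraction and the convergence. Since $e_i(\lambda_i^*)=0$ for all $i$, Lemma \ref{lem:step} gives $\sT(L^*)=L^*$. If no $\sigma_i$ equals $\eta$, then \eqref{eq:lower} forces $\lambda_i^*=p_i$ for all $i$.

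\textbf{Part (b):} The equalities $e_i(\lambda_i^*)=0$ give $F(L^*)=F^*$. Take any $L\in\Omega$ with an SVD $L=\sum_j\tau_ja_jb_j^\top$, and let $x_i:=u_i^\top Lv_i\in[-1,1]$. By the Cauchy--Schwarz inequality,
\[
\sum_i|x_i|\leqslant\sum_j\tau_j\sum_i|u_i^\top a_j|\,|b_j^\top v_i|\leqslant\sum_j\tau_j=\|L\|_* .
\]
Since $\tr(L\hat\Pi)=\sum_i\sigma_ix_i$, we obtain $F(L)-F^*\geqslant\sum_ie_i(x_i)\geqslant0$.

\textbf{Part (c):} If no index is active, the sequence is constant and $F(L^{(1)})=F^*$. Otherwise $\Delta_k>0$ for all $k\geqslant1$, and Theorem \ref{thm:main}(a) applies at every step.

\textbf{Part (d):} For large $k$, each active coordinate $x=\lambda_i^{(k)}$ satisfies $|x-p_i|\leqslant\min\{\beta\delta,1\}$. Then Lemma \ref{lem:step} gives $s=1$. The open segment from $x$ to $p_i$ does not contain $0$, so $e_i$ is affine on its closure. Therefore \eqref{eq:segment} gives $e_i(x^+)=(1-\theta)e_i(x)$. Summing over the active indices proves the claim.
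\end{proof}

\end{document}
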